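# Stable Non-Persistent CSMA for an Infinite Population without Passive Listening

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper considers slotted non-persistent CSMA in which a packet senses the channel only in order to transmit. If the channel is idle, the packet must be sent; if it is busy, the packet waits for at least one slot. Packets have no identities, no common time origin, and no information about the backlog. We assume Poisson arrivals from an infinite population, exact mini-slot timing, error-free sensing and acknowledgements, and a normalized propagation delay $a$ such that $1/a$ is an integer. For every rate below the Kleinrock–Tobagi maximum throughput $\hat\lambda_{\max}$, we construct a scheduling algorithm that is stable at this rate and at all smaller rates, with an exponential tail of the delay. No independence assumption or Poisson approximation of the attempts is used. We also show that protocols with complete channel feedback cannot exceed $\hat\lambda_{\max}+O(a)$, so the capacity is $1-\sqrt{2a}+O(a)$ with or without passive listening. The construction is an existence result, and its constants are very large.

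## I. INTRODUCTION

The throughput of Carrier Sense Multiple Access (CSMA) was calculated by Kleinrock and Tobagi [1] for an infinite population whose attempts form a Poisson stream. For slotted Non-Persistent CSMA (NP-CSMA), the maximum $\hat\lambda_{\max}$ of their formula is about $0.865$ when the propagation delay is one percent of the packet length. The formula presupposes that the network has an equilibrium. It does not say how blocked and collided packets should be rescheduled to produce one.

With a fixed retransmission probability, the infinite population is unstable [2]. The known remedies supply the nodes with more information. The controls in [2] and [3] depend on the size of the backlog. Recursive controls [4], tree and stack algorithms [5], [6], and virtual time CSMA [7] require nodes to observe slots in which they do not intend to transmit. Such passive listening is also used in [8], and in [9] its amount is made very small. The protocol of [10] uses only acknowledgements, but for an infinite population it needs a global clock.

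Backoff algorithms need none of this information, and they can stabilize a finite number of queues [11]. For an infinite population without carrier sensing, however, Aldous [12] proved that binary exponential backoff is unstable at every positive rate. Goldberg and Lapinskas [13] recently extended this instability to all backoff protocols. For NP-CSMA, Wong, Yin, and Lee [14] found a stable region of Exponential Backoff that remains non-empty as the number of nodes grows. Their analysis treats the nodes as independent and takes the limit in the resulting equations, so it does not establish the stability of the infinite network itself. To our knowledge, no NP-CSMA protocol that works only from the results of a packet's own attempts has been proved stable for an infinite population at any positive rate.

We prove that such protocols exist at every rate below $\hat\lambda_{\max}$, in the slotted model of section II. The construction depends on the time that a packet waits after finding the channel busy. This time has no effect on the stable regions in the model of [14]. We make it a random multiple of the length of a busy period, so that a blocked packet keeps its position relative to a train of back-to-back transmissions. In normal traffic this choice costs no throughput. During a long train, it keeps most packets blocked until they discover the train and synchronize on its end.

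Long trains are started on rare occasions by the packets themselves. Each one moves the backlog into a single synchronized group and leaves the other packets in a state from which they recover. The group then drains by a stack algorithm. It obtains each bit of feedback by attempting all at once, which costs the same channel time whatever its size.

Several ingredients have earlier sources. The splitting rule is that of [5] and [6]. Busy signals are used for coordination in [8], and occasional resets and synchronization phases appear in the finite-population protocols of [10] and [15]. Yielding priority by attempting slightly later is the principle of the inter-frame spaces of IEEE 802.11. Our upper bound adapts Molle's genie argument [16].

Section II defines the model, and section III describes the scheduling algorithm. The main theorems are stated in section IV. Sections V and VI analyze the ordinary packets and the stack, respectively, and section VII concludes the paper. The upper bound is proved in Appendix I.

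## II. MARKOV CHAIN OF NP-CSMA WITH AN INFINITE POPULATION

A packet transmission takes one slot, which consists of $M=1/a$ mini-slots, where $M\ge1$ is an integer. As in [1] and [14], a busy period lasts $1+a$ slots, or
$$\ell=M+1\ge2$$
mini-slots. The numbers of arrivals in the mini-slots are independent Poisson variables with mean $r=a\hat\lambda$, where $\hat\lambda$ is the input rate per slot. Each packet belongs to its own node.

A mini-slot is *blocked* if a transmission started in one of the previous $\ell-1$ mini-slots, and *open* otherwise. In any mini-slot a packet may *attempt*. An attempt in a blocked mini-slot is a *deferral* and has no effect on the channel. An attempt in an open mini-slot is a *transmission*. If it is the only one, it succeeds and the packet leaves; otherwise it collides. An open mini-slot without attempts is *idle*.

A *non-persistent protocol* is a randomized algorithm that every packet starts in the same state on arrival. A packet can count mini-slots and toss private coins. Its only inputs are the results of its own attempts, and after a deferral it must be silent for at least $M$ mini-slots.

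For bookkeeping, the result of a transmission is known at once and a successful packet is removed at once. This gives no extra power, because the next $M$ mini-slots are blocked in any case. A real node can run its algorithm through them without sensing, on the assumption of a collision, and stop if it is acknowledged.

The state of the network at the start of a mini-slot consists of the time to the next open mini-slot and the number of packets in each state of the algorithm. For our algorithm this is a countable Markov chain. We consider only states that are reachable from the empty state, in which there are no packets and the mini-slot is open.

A *run* is a maximal interval without idle mini-slots. The next open mini-slot after an open mini-slot $t$ is $t+1$ if $t$ is idle, and $t+\ell$ otherwise. Hence the open mini-slots of a run share one residue modulo $\ell$, and *successive idle mini-slots have successive residues*.

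Let $z(x)=\ell e^x-\ell+1$. The throughput formula of [1], with $x$ attempts per mini-slot, is
$$\frac{xe^{-x}}{1+a-e^{-x}}=\frac{Mx}{z(x)}. \tag{1}$$
Its maximum $\hat\lambda_{\max}$ is attained at the point $x^*\in(0,1)$ given by
$$(1-x^*)e^{x^*}=1-\frac1\ell,\qquad\text{and}\qquad a\hat\lambda_{\max}=\frac{e^{-x^*}}{\ell}. \tag{2}$$
In particular, $\hat\lambda_{\max}=1-x^*=1-\sqrt{2a}+O(a)$.

We also need the increasing function $\varphi(x)=x(e^x-1)/z(x)$, which is the rate of colliding transmissions, and three facts:
$$\frac{xe^x}{z(x)}\ge\frac1\ell\ \text{ for }x\ge x^*,\qquad \varphi(x^*)=\frac{1-e^{-x^*}}{\ell},\qquad e^{-x^*}\le1-\frac1\ell. \tag{3}$$
The first two follow from (2), since $(1-x)e^x$ is decreasing. For the third, let $u=\ln(\ell/(\ell-1))\le\ln2$. The concave function $2v+\ln(1-v)$ is non-negative at $v=0$ and $v=\ln2$, and hence at $v=u$. Thus $(1-u)e^u\ge1-1/\ell$, which gives $x^*\ge u$.

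## III. SCHEDULING ALGORITHM

The algorithm has two parameters, a small number $\varepsilon>0$ and a large integer $T$. Put
$$f=\lceil\ln T\rceil,\qquad L=\lceil\ln^2T\rceil,\qquad K=\ell^2+8\ell.$$

### A. *Modes of a Packet*

Two subroutines are used.

**Seek.** Attempt once every $\ell+1$ mini-slots until a transmission is made. After $\ell$ deferrals, stay silent for $\ell$ mini-slots and declare that the Seek has *failed*.

**Follow.** After a collision in mini-slot $s$, attempt in mini-slots $s+\ell+1,\ s+2\ell+1,\dots$ until a transmission is made.

The attempts of a Seek cover all residues modulo $\ell$, so a Seek that lies within a run cannot fail. A Follow is deferred as long as the run continues, and it transmits in the mini-slot immediately after the next idle one. Therefore, all packets that are in a Follow at the same time finish it together.

Until it succeeds, a packet is in one of five modes. A new packet starts in backoff.

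1. **Backoff.** The packet is silent. In each mini-slot, with probability $T^{-2}$, it moves to the waiting mode and chooses a uniformly random residue modulo $\ell$ as its *class*. A uniform choice needs no common time origin.

2. **Waiting.** In each mini-slot of its class, the packet attempts with probability $1/T$. After a collision it returns to backoff. After a deferral it becomes an unmarked scout with probability $\varepsilon$, and otherwise keeps waiting in the same class.

3. **Scout.** The packet starts a Seek after a delay chosen uniformly from $\{\ell,\dots,2\ell-1\}$. If the Seek fails, it returns to backoff. If the Seek ends in a collision, a marked scout becomes a beacon and an unmarked scout starts a Follow. At the $L$-th deferral of this Follow it *joins the stack*. If the Follow ends earlier in a collision, it returns to backoff.

4. **Beacon.** The packet transmits every $\ell$ mini-slots, and hence in every open mini-slot. After $T^3$ further collisions it starts a Follow and joins the stack.

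5. **Member of the stack.** The packet has a non-negative integer *level* and takes part in the rounds described below.

In addition, at the end of every mini-slot, each packet that is then in backoff or waiting tosses a *marking coin*. With probability $T^{-7}$ it becomes a marked scout.

Packets in modes 1–3 are called *ordinary*. A scout finishes its Seek within $K-5\ell$ mini-slots of its creation, and remains a scout for $O(L)$ mini-slots.

### B. *Rounds of the Stack*

In a round, a member sleeps for $f$ mini-slots and then performs a Seek. If the Seek fails, the round is *void* and the next one begins.

Suppose instead that the Seek ends in a collision in mini-slot $s$. A member of level 0 transmits in the two *test mini-slots* $s+\ell$ and $s+2\ell$, and then performs a Follow. A member of positive level performs a Follow directly from $s$. The transmission that ends the Follow also ends the round, and the levels are updated:

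- If this transmission is made by mini-slot $s+2\ell+1$, the round is a *pop*. Every level decreases by one.
- Otherwise the round is a *push*. Every positive level increases by one, and each member of level 0 chooses level 0 or 1 by a fair coin.

A packet that joins the stack takes level 0 and treats its Follow as the last step of a push. In all five modes, the next attempt after a deferral is at least $\ell$ mini-slots later, so the protocol is non-persistent.

**Lemma 1.** *For large $T$, all members end their rounds simultaneously and agree on the type of each round. A packet joins a non-empty stack only during the Follow of a push, and no member of level 0 remains at the end of a pop.*

Proof: Members that start a round together make the same attempts in the Seek and obtain the same results. If the Seek does not fail, they have the same $s$, and their Follows end together. A level 0 member that remains after both tests has kept both test mini-slots busy, so the round is a push.

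When a packet joins, the last $L\ell$ mini-slots contain no idle one. After the first of these, no Follow ends, and no Seek that starts there fails. Within $2f+O(\ell^2)<L\ell$ mini-slots, every existing member is therefore in a Follow and has passed the deadline for a pop. The new member finishes its Follow together with them. The lemma follows by induction from the empty state. □

## IV. STABLE REGION

**Theorem 1.** *Let $1/a$ be a positive integer and let $0<\hat\lambda_1<\hat\lambda_{\max}$. There are $\varepsilon$ and $T$, depending only on $a$ and $\hat\lambda_1$, such that the protocol of section III has the following property in the model of section II. For every input rate $0<\hat\lambda\le\hat\lambda_1$, the return time to the empty state has a finite exponential moment. Consequently, the network is ergodic, its throughput is $\hat\lambda$, and the packet delay has an exponentially decaying tail.*

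The proof occupies sections V and VI. For comparison, call a protocol *full-feedback* if each packet may base its decisions on a global clock, its arrival time, its private coins, and the outcomes (idle, success, or collision) of all earlier open mini-slots. Every non-persistent protocol is of this kind. The following bound is proved in Appendix I.

**Theorem 2.** *On the channel of section II, the long-run mean throughput of every full-feedback protocol started from the empty state is at most*
$$\frac{1}{1-a+\sqrt{2a+6a^2}}=1-\sqrt{2a}+O(a). \tag{4}$$

Thus passive listening and a global clock together can add only $O(a)$ to the supremum of stable rates. For $a=0.01$, this supremum lies between $0.865$ and $0.883$ for both classes of protocols.

We now fix the parameters. Let $r_1=a\hat\lambda_1$. By (2) and (3), both $r_1+\varphi(x^*)$ and $r_1\ell/(\ell-1)$ are less than $1/\ell$. Hence we can choose $\bar x\in(x^*,1)$, $0<\varepsilon\le e^{-K}/(40K)$, $y_1$, and $y_2$ such that
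$$\max\Big\{r_1+\varphi(\bar x)+3\varepsilon,\ \frac{r_1\ell}{\ell-1}\Big\}<y_1<y_2<\frac{1-4\ell^2\varepsilon}{\ell}. \tag{5}$$

From now on these numbers are fixed and $T\to\infty$. The letter $c$ denotes positive constants. All estimates are uniform in $r\le r_1$ and in the initial state, subject to the stated hypotheses.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/T$. We observe the network for
$$H=T^{20}$$
mini-slots. By a union bound, a statement that holds w.o.p. from each fixed starting time holds w.o.p. from all starting times in $[0,H]$ simultaneously.

One concentration bound is used repeatedly. Let $Z$ be a count over an interval whose increment in each mini-slot is, given the past, a sum of independent Bernoulli or Poisson variables. Let $\Lambda$ be the sum of the conditional means. Then $\exp(\theta Z-(e^\theta-1)\Lambda)$ is a supermartingale for every real $\theta$. Taking $\theta=\pm n^{-1/2}$ shows that, for any $n\ge1$, w.o.p.
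$$\Lambda\le n\quad\text{implies}\quad |Z-\Lambda|\le\sqrt n\,\ln^2T. \tag{6}$$
In particular, w.o.p. every subinterval of $[0,H]$ of length $n$ has $O(n+T)$ arrivals.

## V. ANALYSIS OF ORDINARY PACKETS

Let $B$, $W_j$, $S$, and $N_b$ be the numbers of packets in backoff, waiting packets of class $j$, scouts, and beacons. Put
$$N_o=B+\sum_jW_j+S,\qquad y=\frac{B}{T^2},\qquad x_j=\frac{W_j}{T},\qquad x=\max_jx_j.$$
We use three conditions on the state, each weaker than the one before:

- *clean*: $y\le y_1$, $x\le y_1/\varepsilon$, and $S\le T^{1/4}$;
- *tame*: $y\le y_2$, $x\le1/(\ell\varepsilon)$, and $S\le T^{1/4}$;
- *bounded*: $y\le1$, $x\le1/\varepsilon$, and $S\le T$.

None of them restricts the stack. A run is *long* if it has at least $L$ mini-slots. Packets join the stack only during long runs.

### A. *Long Runs*

The first lemma shows that a sufficiently long run removes the congestion.

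**Lemma 2.** *Suppose that $N_o\le T^{41}$ at time $t$. Then w.o.p. the state is clean at every time $t'\in[t+T^3,t+H]$ for which $[t,t')$ contains no idle mini-slot.*

Proof: Let $j_0$ be the residue of the first open mini-slot from $t$ on. Consider an auxiliary channel whose open mini-slots are exactly those of residue $j_0$, and on which every transmission collides. Run a copy of each ordinary packet on this channel with the same coins, and discard the copy when it ceases to be ordinary. Until the first idle mini-slot, every real ordinary packet is in the same state as its copy. It is therefore enough to bound the numbers of copies, which move independently.

A waiting copy of class $j_0$ returns to backoff when it attempts. A waiting copy of any other class is always deferred, and becomes a scout in mean time at most $\ell T/\varepsilon$. A newly created scout is discarded within $O(L)$ mini-slots. From any state, a copy is thus discarded within $O(T^2)$ mini-slots with probability at least $1/4$. It survives for $T^3$ mini-slots with probability at most $e^{-cT}$. Hence w.o.p. none of the initial copies remains at time $t+T^3$.

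A copy that arrives later enters backoff at most $\ell/(\ell-1)$ times on average, and enters each class at most $1/(\ell-1)$ times on average. Its mean total times in backoff, in class $j$, and as a scout are at most
$$\frac{\ell T^2}{\ell-1},\qquad\frac{\ell T}{(\ell-1)\varepsilon},\qquad O(L). \tag{7}$$
The number of such copies in each of these modes at a given time is Poisson. Since the auxiliary channel has period $\ell$, the average of its mean over $\ell$ consecutive mini-slots is at most $r$ times the corresponding entry of (7).

A copy in backoff or waiting stays there for the next $\ell$ mini-slots with probability $1-o(1)$. The first two bounds therefore hold at each individual time up to a factor $1+o(1)$, and the third holds up to a factor $\ell$. The lemma follows from (6) and the inequality $r_1\ell/(\ell-1)<y_1$. □

In a bounded state, a long run needs two beacons to sustain it.

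**Lemma 3.** *W.o.p., every interval of $L$ mini-slots in $[0,H]$ throughout which the state is bounded contains an idle mini-slot or a time at which at least two beacons are present.*

Proof: From a bounded state, with probability at least $c$, no waiting packet attempts and no packet is marked in the next $K$ mini-slots. Suppose that this happens, that none of these mini-slots is idle, and that there is never more than one beacon.

The last $5\ell$ mini-slots include five open ones. No scout transmits in them, because all scouts have finished their Seeks and no Follow can end. Members transmit in at most three of them. In any other, a beacon would be alone and would leave, and this can happen only once. One of the five is therefore idle, which is a contradiction.

Applying this to consecutive blocks of $K$ mini-slots bounds the failure probability for a given interval by $(1-c)^{\lfloor L/K\rfloor}$. □

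### B. *Drift between Long Runs*

A *window* is an interval of $\Delta=\lceil\sqrt T\,\rceil$ mini-slots. In the next lemma, $x_j$, $x$, and $y$ are the values at its start.

**Lemma 4.** *Suppose that a window starts in a tame state. W.o.p., $B$, $S$, and all $W_j$ vary by $O(\Delta)$ during the window, the state remains bounded, and $S\le T^{1/4}$ at its end. Moreover, w.o.p., if the window does not contain $L$ consecutive non-idle mini-slots, then:*

*(a) if $x\ge x^*$, then $\max_jW_j$ decreases by at least $c\Delta$;*

*(b) if $x\le\bar x$ and $y\ge y_1$, then $B$ decreases.*

Proof: While the state is bounded, the arrivals, releases from backoff, attempts of waiting packets, and creations of scouts have conditional mean $O(1)$ per mini-slot. Apply (6) to these counts, stopped when the state ceases to be bounded. They are $O(\Delta)$, so the state does remain bounded. The scouts present at the end were created in the last $O(L)$ mini-slots, and there are $O(\ln^3T)$ of them. This proves the first assertion. It also shows that the scaled populations change by $o(1)$.

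Now suppose that there are no $L$ consecutive non-idle mini-slots. Call an open mini-slot *forced* if a scout, beacon, or member attempts in it, and *free* otherwise. This is determined by the state at the start of the mini-slot. Let $F$ be the number of forced mini-slots, and $u_j$ the number of free ones of residue $j$.

Successive idle mini-slots have successive residues, so every residue has $I+O(1)$ idle mini-slots for a common number $I$. A free mini-slot of residue $j$ is idle with conditional probability $e^{-x_j}+o(1)$. By (6), $u_j=Ie^{x_j}+o(\Delta)$. An idle mini-slot takes one unit of time and every other open mini-slot takes $\ell$, which gives
$$\Delta=I\sum_jz(x_j)+\ell F+o(\Delta). \tag{8}$$

Let $\nu$ be the number of scouts created in the window. At most $(1-1/\ell)\Delta+O(1)$ mini-slots are blocked, and only $O(\ln^2T)$ packets are marked. Hence
$$\nu\le\varepsilon x\,(1-1/\ell)\Delta+o(\Delta). \tag{9}$$

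Members force at most four mini-slots per round, and each new round starts with a sleep of length $f$, so they force $o(\Delta)$ in all. A beacon is confined to a single run, and $O(T^{1/4})$ beacons are created, so beacons force $O(T^{1/4}L)=o(\Delta)$ mini-slots. A scout transmits at most twice, and its second transmission immediately follows an idle mini-slot. Therefore
$$F\le\nu+\min\{\nu,\ell I\}+o(\Delta). \tag{10}$$

For (a), consider a class with $W_j\ge\max_iW_i-T^{3/4}$, so that $x_j=x-o(1)$. Every packet that transmits leaves the class. The class thus loses at least $xe^xI-o(\Delta)$ packets.

If $x\le2\ell$, then (9) and (10) give $\ell F\le4\ell^2\varepsilon\Delta+o(\Delta)$. By (8) and (3),
$$xe^xI\ge\frac{xe^x}{\ell z(x)}(1-4\ell^2\varepsilon)\Delta-o(\Delta)\ge\frac{1-4\ell^2\varepsilon}{\ell^2}\Delta-o(\Delta).$$

If $x>2\ell$, we use $\varepsilon x\le1/\ell$ to obtain $\ell F\le(1-1/\ell)\Delta+\ell^2I+o(\Delta)$. Then (8) gives $\Delta/\ell\le2\ell^2e^xI+o(\Delta)$, and so $xe^xI\ge\Delta/\ell^2-o(\Delta)$.

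The class gains at most $y_2\Delta/\ell+o(\Delta)$ packets. By (5), it decreases by at least $c\Delta$ in both cases. The other classes are too far below the maximum to affect it. This proves (a).

For (b), a free mini-slot of residue $j$ returns on average $x_j(1-e^{-x_j})+o(1)$ waiting packets to backoff. By (6) and (8), the total from free mini-slots is
$$I\sum_jx_j(e^{x_j}-1)+o(\Delta)=I\sum_j\varphi(x_j)z(x_j)+o(\Delta)\le\varphi(\bar x)\Delta+o(\Delta).$$
Since $x<1$, forced mini-slots return at most $2\varepsilon\Delta+o(\Delta)$ waiting packets. At most $\varepsilon\Delta+o(\Delta)$ scouts return, and at most $r_1\Delta+o(\Delta)$ packets arrive. At least $y_1\Delta-o(\Delta)$ packets leave backoff, so (b) follows from (5). □

### C. *Behavior over the Whole Horizon*

Call a mini-slot *quiet* if the state is bounded, $x\le\bar x$, and there is no beacon or marked scout. Let $J$ be the number of ordinary packets that become beacons or members during $[0,H]$.

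**Lemma 5.** *Suppose that $N_o(0)\le H^2$. W.o.p., all but $O(H/\sqrt T)$ mini-slots of $[0,H]$ are quiet and lie outside long runs, and*
$$N_o(H)=O(T^3),\qquad J\le N_o(0)+O(H/\sqrt T). \tag{11}$$

Proof: W.o.p. $N_o\le T^{41}$ throughout, so we may assume the conclusions of Lemmas 2–4 at all starting times.

*Step 1: reaching a clean state.* Let $t_1$ be the first mini-slot that is idle with a clean state, or that follows $T^3$ consecutive non-idle mini-slots of $[0,H]$. By Lemma 2, the state at $t_1$ is clean in both cases. Divide time into blocks of $3\ell T^3$ mini-slots, and condition on the past at the start of a block.

Suppose first that, with probability at least $1/2$, the block contains a mini-slot in which two packets toss the marking coin. At the first such time, two given packets are both marked with probability $T^{-14}$. The channel does not depend on their initial delays until one of them attempts, and any $\ell$ consecutive mini-slots include an open one. With probability at least $\ell^{-2}$, both choose the first open mini-slot available to them. They then become beacons together and sustain a run of at least $\ell T^3$ mini-slots.

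Otherwise, with probability at least $1/2-o(1)$, at most one packet tosses the coin in each mini-slot of the block and none is marked. In that event, $B+\sum_jW_j\le1$ after the first mini-slot. In the last third of the block the state is clean and has no beacons, so Lemma 3 supplies an idle mini-slot.

In either case, with conditional probability at least $cT^{-14}$, the time $t_1$ occurs by the end of the next block. Considering $T^{15}$ pairs of blocks gives $t_1=O(T^{18})$ w.o.p.

*Step 2: alternation of calm periods and long runs.* A *calm period* starts at an idle mini-slot with a clean state and lasts until the next long run. Divide time into windows from its start.

By Lemma 4, in each window $x$ decreases by at least $c\Delta/T$ if $x\ge x^*$, and otherwise increases by at most $O(\Delta/T)$. After $O(T)$ mini-slots we therefore have $x\le x^*+o(1)<\bar x$, and this bound persists. During these first $O(T)$ mini-slots, $y$ increases by $O(1/T)$. Afterwards, Lemma 4(b) keeps $y\le y_1+o(1)$. By induction, every window starts in a tame state, up to and including the window in which a run first reaches length $L$.

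The state is thus bounded during the first $L$ mini-slots of that run. By Lemma 3, two beacons are present at one of these times. Both became beacons in this run, and neither can succeed while the other remains a beacon. The run therefore lasts at least $\ell(T^3-L)\ge T^3$ mini-slots.

By Lemma 2, the state is clean from $T^3$ mini-slots after the start of the run, up to and including the idle mini-slot that ends it. There the next calm period starts. It follows that $N_o=O(T^3)$ throughout $[t_1,H]$.

*Step 3: counting.* By (6), $O(HT^{-4})$ packets are marked during $[t_1,H]$. The numbers of new beacons, long runs, and calm periods in this interval are therefore $O(HT^{-4})$. Beacons or marked scouts are present in $O(H/T)$ of its mini-slots.

After the first $T^3$ mini-slots of a long run, every $L$ consecutive mini-slots include one with a beacon, by Lemma 3. The long runs thus have total length $O(HL/T)$. We add the time before $t_1$ and the first $O(T)$ mini-slots of each calm period to obtain the first assertion.

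Finally, a packet counted by $J$ before the first calm period was present at time 0 or arrived in the first $O(H/\sqrt T)$ mini-slots. A packet counted in a later long run arrived during that run or was among the $O(T^2)$ ordinary packets present at its start. A packet counted in a calm period was marked. Summing these contributions proves (11). □

## VI. ANALYSIS OF THE STACK

### A. *Drift of a Round*

Suppose that the stack has $N_s$ members, which occupy $g$ distinct levels, and that the largest level is $h$. Define
$$\Psi=h+6N_s-4g\ \ge\ h+2N_s, \tag{12}$$
with $\Psi=0$ for an empty stack.

A new member increases $\Psi$ by at most 6. A departure decreases it by at least 2, and a pop decreases it by 1. A push increases it by at most 1, and decreases it by at least 3 if the members of level 0 do not all make the same choice. Let $\xi$ be the change of $\Psi$ in a round, excluding the changes at the moments when packets join. Then $\xi\le1$ always.

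The *checkpoint* of a round is the mini-slot that precedes the first attempt of its Seek by $K$. For large $T$ it lies within the sleep.

**Lemma 6.** *If the checkpoint of a round is quiet, then $\xi\le\xi'$ for a random variable $\xi'\in[-3,3]$ whose conditional mean at the checkpoint is at most $-c$.*

Proof: During the $2K$ mini-slots from the checkpoint, with probability $1-o(1)$, no packet is marked and all $W_j\le T-1$. As long as this holds, each mini-slot has no waiting attempt with conditional probability at least $1/e$.

With probability at least $e^{-K}-o(1)$, no waiting packet attempts and no packet is marked in the first $K$ of these mini-slots. All scouts then finish their Seeks in the first $K-5\ell$ mini-slots. Those in a Follow finish together, and the channel becomes idle and stays so. The first attempt of the stack finds an open mini-slot. Hence the round is not void with probability at least $e^{-K}-o(1)$.

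Let $m$ be the number of level 0 members at the checkpoint. Put $\xi_0=0$ if the round is void. Otherwise, put

- $\xi_0=-1$ if $m\le1$ and at least one of the test mini-slots has no waiting attempt;
- $\xi_0=-3$ if $m\ge2$ and the splitting coins of these $m$ members do not all agree;
- $\xi_0=1$ in all other cases.

For $m\le1$, both test mini-slots have waiting attempts with probability at most $(1-1/e)^2+o(1)<2/5$, given that the round is not void. For $m\ge2$, the coins disagree with probability at least $1/2$. Therefore $E[\xi_0]\le-e^{-K}/5+o(1)$.

Let $\mathcal E$ be the event that no scout is created in the $2K$ mini-slots. Its complement has probability at most $2K\varepsilon+o(1)$. On $\mathcal E$, only waiting packets and level 0 members can transmit in an open test mini-slot of the run that contains $s$. If $\xi_0=-1$, the round is then a pop when $m=0$, unless the only member has already left, and the level 0 member leaves when $m=1$. In both cases $\xi\le-1$.

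If $m\ge2$, the level 0 members collide with each other, so none leaves and the round is a push. Thus $\xi\le\xi_0$ in this case as well. We may take $\xi'=\xi_0+2\cdot\mathbf 1_{\mathcal E^c}$, whose mean is at most
$$-\frac{e^{-K}}5+4K\varepsilon+o(1)\le-\frac{e^{-K}}{10}+o(1).\qquad\square$$

### B. *Stable Throughput and Bounded Delay*

Proof of Theorem 1: Define
$$V=8N_o+7N_b+\Psi. \tag{13}$$
Only finitely many states have $V$ below any given bound. Whenever an ordinary packet becomes a beacon, a packet joins the stack, or a packet leaves, $V$ decreases by at least 1. Only arrivals and pushes can increase it. If $A$ is the number of arrivals in $[0,H]$, then
$$V(H)-V(t)\le8A+H\qquad\text{for }0\le t\le H. \tag{14}$$
We claim that if $V(0)\ge20H^2$, then w.o.p.
$$V(H)-V(0)\le-cH/L. \tag{15}$$

Suppose first that $N_o(0)+N_b(0)>H^2$. In every $O(L)$ mini-slots, a given ordinary packet ceases to be ordinary with conditional probability at least $T^{-7}/\ell$. Indeed, unless it has already done so, it tosses the marking coin, and a marked scout aims its first attempt at an open mini-slot with probability at least $1/\ell$. A beacon leaves or joins the stack within $O(T^3)$ mini-slots.

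By Markov's inequality, w.o.p. at least half of the initial non-members have left or joined the stack by time $H$. Then $V(H)-V(0)\le8A+H-H^2/2$, which implies (15).

Suppose next that $N_o(0)+N_b(0)\le H^2$. If the stack is empty at some time $t\le H$, then $V(t)\le8(H^2+A)$, and (15) follows from (14). Otherwise the rounds continue throughout $[0,H]$. By (11),
$$V(H)-V(0)\le8\big(N_o(H)-N_o(0)\big)+7J+\sum\xi+O(1)\le\sum\xi+O(H/\sqrt T), \tag{16}$$
where the sum is over the complete rounds.

After its sleep and Seek, a round lasts only until just after the end of the current run. Each round therefore contains $O(L)$ mini-slots outside long runs. By Lemma 5, there are at least $cH/L$ rounds, and only $O(H/\sqrt T)$ of their checkpoints are not quiet.

Each variable $\xi'$ of Lemma 6 is determined before the next checkpoint. By Azuma's inequality, w.o.p. every partial sum of the first $H$ of these variables exceeds the sum of its conditional means by at most $\sqrt H\ln T$. Hence
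$$\sum\xi\le-cH/L+O(H/\sqrt T)+\sqrt H\ln T.$$
Together with (16), this proves (15).

The mean of $\exp(2(8A+H)/H)$ is bounded by a constant. By (14), (15), and the Cauchy–Schwarz inequality, whenever $V(0)\ge20H^2$,
$$E\big[e^{(V(H)-V(0))/H}\big]\le e^{-c/L}+O(1/T). \tag{17}$$
Fix $T$ so large that the right-hand side is less than 1. This choice does not depend on $r\le r_1$. In the remaining finitely many states, the left-hand side is finite by (14).

The empty state can be reached from every state. To see this, suppress arrivals, markings, and waiting attempts, which has positive probability for any finite time. All scouts and beacons then finish their modes. With suitable splitting coins, each subsequent round decreases $\Psi$, until the stack is empty. The remaining packets can then be transmitted one at a time. The chain is thus irreducible, and it is aperiodic because it can stay in the empty state.

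We now use the geometric drift criterion [17, Ch. 15]. It states that if an irreducible aperiodic countable chain with kernel $P$ has a function $U\ge1$ such that $PU$ is finite everywhere and $PU\le\gamma U$ outside a finite set, where $\gamma<1$, then the return time to every state has a finite exponential moment. By (17), it applies to the $H$-step chain with $U=e^{V/H}$. The return time $\tau$ of the original chain to the empty state therefore has a finite exponential moment.

All packets that arrive between two visits to the empty state also leave between them, so the throughput is $\hat\lambda$. Their number $A_\tau$ has a finite second moment, and each has delay at most $\tau+\ell$ mini-slots. By the renewal-reward theorem, the long-run fraction of packets with delay greater than $d+\ell$ is at most
$$\frac{E[A_\tau\mathbf 1_{\{\tau>d\}}]}{E[A_\tau]}\le\frac{\big(E[A_\tau^2]\Pr\{\tau>d\}\big)^{1/2}}{E[A_\tau]},$$
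which decays exponentially in $d$. □

## VII. CONCLUSION

In the slotted model with an infinite Poisson population, every rate below the Kleinrock–Tobagi maximum can be carried by a stable NP-CSMA protocol whose delay has an exponential tail. The packets need only the results of their own attempts, and a single blocked mini-slot per transmission is sufficient. Complete channel feedback can improve the capacity by at most $O(a)$.

The protocol is not intended for implementation. Its time scales are very large, its parameters depend on an upper bound on the input rate, and it relies on exact counting of mini-slots. We do not know whether one protocol can serve all rates below $\hat\lambda_{\max}$, or whether the result extends to unslotted channels and sensing errors.

## APPENDIX I. UPPER BOUND ON THE THROUGHPUT

Proof of Theorem 2: We adapt the genie argument of [16]. Represent each packet by its arrival mini-slot and a uniform number in $[0,1]$ that encodes its coins. These points form a Poisson process. Given the channel history, the packets that attempt in an open mini-slot are the points in a known set of finite measure.

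In each open mini-slot, scan the unexplored part of this set in lexicographic order, and stop when two new points have been found or the set is exhausted. The points found so far determine the outcome of the mini-slot. By the strong Markov property, the unexplored points remain a Poisson process with the original intensity. The number of newly found points is therefore distributed as $\min\{N,2\}$, where $N$ is conditionally Poisson with some mean $u$. Every successful packet is found.

Assign to an open mini-slot the cost 1 if it is idle, $\ell$ if it has a collision, and 0 if it has a success. Let $\kappa=\sqrt{2\ell+4}-2$, so that $\ell-2\kappa=\kappa^2/2$. We claim that the conditional mean cost is at least $\kappa E[\min\{N,2\}]$.

If a previously found packet attempts, the cost is at least $\ell\,\mathbf 1_{\{N\ge1\}}\ge\kappa\min\{N,2\}$. Otherwise, the difference between the two sides is
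$$\Pr\{N=0\}-\kappa\Pr\{N=1\}+\frac{\kappa^2}{2}\Pr\{N\ge2\}\ge e^{-u}\Big(1-\frac{\kappa u}{2}\Big)^2\ge0.$$

Let $D_t$ be the number of successes in the first $t$ mini-slots. The total cost plus $\ell D_t$ is at most $t+\ell$. It follows that $(\ell+\kappa)E[D_t]\le t+\ell$. The throughput per slot is thus at most $M/(\ell+\kappa)$, which equals (4). □
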